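\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\eps}[1]{\varepsilon_{\mathrm{#1}}}

\title{Why the flattening objective has one peak and one valley: simpler proofs for the standard-deviation optimization in tensor-decomposition-based unsupervised feature extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Background:} Taguchi and Turki recently explained why the null standard deviation of a gene singular vector can be estimated by flattening a $P$-value histogram. Their explanation rests on two theorems. The first gives normality of the background scores and separation of the signal scores. The second says that the limiting objective has one peak and one valley, and that the valley lies within $1.1\%$ of the true value. It was proved by interval arithmetic on $510{,}402$ boxes.

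\noindent\textbf{Results:} We prove both theorems in full. The first is reduced to one residual inequality, and its separation statement is obtained with no perturbation theory. For the second we give a proof that can be checked by hand. The squared objective splits into a Laplace transform, multiplied by a cubic, and the square of a function that is concave after a change of variable. These two facts reduce the problem to elementary estimates, the sharp ones at four values of the scale parameter. We recover the original numerical enclosures and extend the range of the scale from $[0.05,20]$ to $(0,\infty)$.

\noindent\textbf{Conclusions:} The uniqueness of the valley and the $1.1\%$ bound on the bias do not require a computer-assisted argument.
\end{abstract}

\section{Background}
Tensor-decomposition-based unsupervised feature extraction (TD-based UFE) \cite{Taguchi2024} treats the entries of a singular vector as gene scores. It converts them to $P$-values using a centred normal law and selects genes by the Benjamini--Hochberg (BH) procedure \cite{BH1995}. The standard deviation of that law is tuned to make the histogram of the unselected $P$-values flat \cite{Taguchi2022}.

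Taguchi and Turki \cite{TT2026} gave a theory of this tuning. Their Theorem~4, which they call the main theorem, derives the distribution of the scores from a signal-plus-noise model. Their Theorem~11, which shows that flattening actually works, determines the shape of the limiting objective. We know of no other proof of either statement. Related questions are the estimation of an empirical null \cite{Efron2004,JinCai2007} and the Gaussian fluctuations of eigenvector entries \cite{Cape2018,Lebeau2024}.

The present paper makes two contributions.
\begin{enumerate}
\item We shorten the proof of \cite[Theorem~4]{TT2026} (Theorem~\ref{thm:main}). Wedin's theorem \cite{Wedin1972} is no longer invoked, and separation follows from two of the eight assumptions used for it in \cite{TT2026}.
\item We prove \cite[Theorem~11]{TT2026} by hand, with the same constants and for all positive scales (Theorem~\ref{thm:shape}). This is the larger simplification.
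\end{enumerate}

Several ingredients are borrowed. The residual argument is the one-vector case of the method of Davis and Kahan \cite{DavisKahan1970}, applied to the usual symmetric dilation \cite{StewartSun1990}. From \cite{TT2026} we take the splitting and truncation of the scores in Theorem~\ref{thm:main}(ii), the use of $z$-units for the BH threshold, and the comparison of two derivatives for scales above the true one (their Proposition~10). Identity \eqref{eq:split} below is their variance formula with the square completed. The new steps are Lemmas~\ref{lem:concave} and \ref{lem:laplace} and the deduction of the shape from them.

\subsection{What is to be shown}
\paragraph{Goal.} Three statements are needed.
\begin{enumerate}[label=\textbf{(G\arabic*)}]
\item One singular component follows the design. Its background scores are normal and its signal scores are large (Section~\ref{sec:normal}).
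\item The limiting objective rises, falls and rises again, and its valley is close to the true scale (Section~\ref{sec:limit}).
\item The minimizer computed from data converges to this valley (Section~\ref{sec:consist}).
\end{enumerate}

\paragraph{Logical structure.} The proofs of (G1) and (G2) are independent, and (G3) joins them. No result of \cite{TT2026} is assumed.

\section{Methods}
\subsection{Statistical model and notation}
The gene singular vectors of a data tensor are, by construction, the left singular vectors of its gene-mode unfolding $X\in\R^{N\times M}$. The model of \cite{TT2026} is
\[
X=\bar X+Z,\qquad \bar X=a^{0}e^{\top}+ab^{\top},\qquad Z_{ir}=\sqrt{d_i}\,W_{ir}.
\]
Here $e=\mathbf 1_M/\sqrt M$, and $b$ is a unit vector orthogonal to $e$. The signal $a$ vanishes on the set $\mathcal I_0$ of the $n_0$ background genes; the other genes form $\mathcal I_1$. The $W_{ir}$ are independent and identically distributed with mean $0$ and variance $1$. The average of $d_i$ over $\mathcal I_0$ is $d$, and $d_i=d(1+\eta_i)$. Matrix norms are operator norms, and $Z_i$, $W_i$ denote rows.

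The matrix $\bar X$ has two right singular vectors in the plane of $b$ and $e$. Let $\bar v$ be the one nearer to $b$, with $\langle b,\bar v\rangle>0$, and let $\bar s$ be its singular value. Let $\Delta$ be the distance from $\bar s$ to the singular value of the other one. Let $(s_*,u_*,v_*)$ be the singular triple of $X$ that has the same position as $\bar s$ in decreasing order, signed so that $\langle v_*,\bar v\rangle\ge0$. The standardized scores and the effective signals are
\[
x=\frac{s_*u_*}{\sqrt d}=\frac{Xv_*}{\sqrt d},\qquad \mu^{\mathrm{eff}}=\frac{\bar Xv_*}{\sqrt d}.
\]
The errors are measured by
\begin{gather*}
\eps{spk}=\frac{d(\sqrt N+\sqrt M)^2}{s_*^2},\qquad
\eps{gap}=\frac{d(\sqrt N+\sqrt M)^2}{\Delta^2},\qquad
\eps{mix}=\frac{|\langle a,a^0\rangle|}{\bigl|\|a^0\|^2-\|a\|^2\bigr|},\\
\eps{con}=\max_{i\in\mathcal I_0}|\mu_i^{\mathrm{eff}}|,\qquad
\eps{het}^2=\frac1{n_0}\sum_{i\in\mathcal I_0}\eta_i^2,\qquad
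\eps{ng}=\mathbb E|W_{11}|^3\max_r|\bar v_r|,
\end{gather*}
and $\eps{sig}(c)=N^{-1}|\{i\in\mathcal I_1:|\mu_i^{\mathrm{eff}}|\le c\}|$. Limits are taken along a sequence of data sets with $N\to\infty$, and random quantities converge in probability.

\subsection{The standard-deviation optimization}
Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Throughout,
\[
K=100,\qquad \alpha=1/K=0.01 .
\]
A trial value $\sigma$ gives gene $i$ the $P$-value $2\Phi(-|u_{*i}|/\sigma)$. If $\Gamma_N$ is the empirical distribution function of these values, BH selects those that are at most $\hat t=\max\{t\ge0:t\le\alpha\Gamma_N(t)\}$ \cite{GenoveseWasserman2002}. Sort the remaining values into $K$ equal bins, with counts $h_k$. The objective is $L_N(\sigma)=\SD_k(h_k/N)$, where $\SD_k$ is the standard deviation over the bins with divisor $K$.

To describe its limit, put $\sigma_0=\sqrt d/s_*$ and $\tau=\sigma/\sigma_0$. Let $z(t)=\Phi^{-1}(1-t/2)$ and $z_k=z(k\alpha)$. The $P$-value of an $N(0,\sigma_0^2)$ score has distribution function and density
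\[
F_\tau(t)=2\Phi(-\tau z(t)),\qquad f_\tau(t)=\tau e^{(1-\tau^2)z(t)^2/2}.
\]
For a background fraction $\pi_0<1$, the limiting threshold $t^*$ solves
\begin{equation}\label{eq:tstar}
\alpha\left[1-\pi_0+\pi_0F_\tau(t)\right]-t=0 .
\end{equation}
The left side is convex or concave in $t$, positive at $0$ and negative at $1$. It therefore has exactly one zero, and its slope there is negative. In particular $t^*$ is smooth in $(\tau,\pi_0)$. With
\[
E=F_\tau(t^*),\qquad \beta_k=F_\tau(k\alpha)-F_\tau((k-1)\alpha),\qquad m_1=\beta_1-E,\qquad m_k=\beta_k\quad(k\ge2),
\]
the limiting objective is $L(\tau)=\pi_0\,\SD_k(m_k)$.

\subsection{Classical inequalities}
We use the following facts.
\begin{itemize}
\item \emph{Weyl} \cite{StewartSun1990}: adding $Z$ moves each ordered singular value by at most $\|Z\|$.
\item \emph{Berry--Esseen} \cite{Shevtsova2010}: if a sum of independent centred variables has variance $1$, its distribution function differs from $\Phi$ by at most $C_0\le0.56$ times the sum of the third absolute moments.
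\item \emph{Dvoretzky--Kiefer--Wolfowitz} \cite{DKW1956}: the empirical distribution function of $n$ independent copies of a variable is within $O_P(n^{-1/2})$ of the true one in supremum norm, uniformly over all laws.
\item \emph{Chebyshev}: two functions that are monotone in the same direction have non-negative covariance under any probability measure.
\item \emph{Wirtinger} (see \cite{PayneWeinberger1960}): on an interval of length $\alpha$, a $C^1$ function $g$ with mean $\bar g$ satisfies $\int(g-\bar g)^2\le(\alpha/\pi)^2\int g'^2$.
\item For $x>0$, the normal hazard rate $H(x)=\phi(x)/\Phi(-x)$ satisfies
\begin{equation}\label{eq:hazard}
0<H'(x)<1,\qquad x+\frac{x}{x^2+2}<H(x)<x+\frac1x .
\end{equation}
The first statement is in \cite{Sampford1953}. The two bounds in the second are convergents of Laplace's continued fraction; see \cite{Duembgen2010}.
\end{itemize}

\subsection{Numerical computations}
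Theorem~\ref{thm:shape} contains four decimal constants $\tau_1,\dots,\tau_4$, taken from \cite{TT2026}, so some arithmetic is unavoidable. Each number below comes from evaluating elementary functions, $\Phi$ or one power series at a stated point. No program was used. Displayed values are rounded, and inequalities are rounded in the safe direction. We write
\[
z_1=2.5758293,\qquad A=z_1^2=6.6348966,\qquad s=\tau^2,\qquad s_j=\tau_j^2 .
\]
Table~\ref{tab:points} lists the values that are used repeatedly.

\begin{table}[!htbp]
\centering
\caption{The four test points}\label{tab:points}
\begin{tabular}{clllll}
\toprule
$j$ & $\tau_j$ & $s_j$ & $As_j$ & $\beta_1=2\Phi(-\tau z_1)$ & $\dot B=2\tau z_1\phi(\tau z_1)$\\
\midrule
1 & 0.4078 & 0.16630084 & 1.103389 & 0.293524 & 0.482732\\
2 & 0.4985 & 0.24850225 & 1.648787 & 0.199124 & 0.449255\\
3 & 0.98923 & 0.97857599 & 6.492751 & 0.01083153 & 0.0791173\\
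4 & 0.99963 & 0.99926014 & 6.629988 & 0.01002760 & 0.0746471\\
\bottomrule
\end{tabular}
\end{table}

\section{Results}
\subsection{Normality and separation}\label{sec:normal}
Put $\omega_i=W_i\bar v$ and $\xi_i=Z_i(v_*-\bar v)/\sqrt d$. Let $G$ and $F_\omega$ be the empirical distribution functions of $x_i$ and of $\omega_i$ over $\mathcal I_0$, and let
\[
\mathcal E=\frac1{n_0}\sum_{i\in\mathcal I_0}\left[\xi_i+\bigl(\sqrt{1+\eta_i}-1\bigr)\omega_i\right]^2 .
\]

\begin{theorem}[{\cite[Theorem~4]{TT2026}}]\label{thm:main}
Suppose that $M/N$ is bounded, $n_0/N\to\pi_0\in(0,1)$ and $\|Z\|=O_P(\sqrt d(\sqrt N+\sqrt M))$.
\begin{enumerate}[label=(\roman*)]
\item $1-\langle b,v_*\rangle=O_P(\eps{spk}+\eps{gap}+\eps{mix}^2)$. In particular $\langle b,v_*\rangle\to1$ if these three quantities tend to zero.
\item For every $\lambda>0$,
\begin{align}
\|G-\Phi\|_\infty&\le\|F_\omega-\Phi\|_\infty+\frac{\eps{con}+\lambda}{\sqrt{2\pi}}+\frac{\mathcal E}{\lambda^2},\label{eq:G}\\
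\|F_\omega-\Phi\|_\infty&\le C_0\eps{ng}+O_P(n_0^{-1/2}),\label{eq:Fomega}\\
\mathcal E&=O_P\bigl(\pi_0^{-1}(1+\sqrt{M/N})^2(\eps{spk}+\eps{gap})+\eps{het}^2\bigr).\label{eq:calE}
\end{align}
For Gaussian noise $\eps{ng}$ may be replaced by $0$. Thus $\|G-\Phi\|_\infty=O_P(\eps{ng}+\eps{con}+\mathcal E^{1/3}+n_0^{-1/2})$. If the five $\varepsilon$'s in \eqref{eq:G}--\eqref{eq:calE} tend to zero, then $\|G-\Phi\|_\infty\to0$, so the background entries of $u_*$ are asymptotically normal with scale $\sigma_0=\sqrt d/s_*$.
\item If $\eps{sig}(c)\to0$ for all $c>0$, then $N^{-1}|\{i\in\mathcal I_1:|x_i|\le c\}|\to0$ for all $c>0$.
\end{enumerate}
\end{theorem}
Each part assumes only a subset of the hypotheses imposed for it in \cite{TT2026}.

\begin{proof}
We first show that, for every realization of $Z$,
\begin{equation}\label{eq:resid}
\|v_*-\bar v\|\le\frac{8\|Z\|}{\min(s_*,\Delta)}.
\end{equation}
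This is trivial if $\|Z\|>s_*/2$. Otherwise $|s_*-\bar s|\le\|Z\|$ gives $\bar s\ge s_*/2$. The equations $Xv_*=s_*u_*$ and $X^\top u_*=s_*v_*$ read
\[
\begin{pmatrix}-\bar sI&\bar X\\ \bar X^\top&-\bar sI\end{pmatrix}\binom{u_*}{v_*}=(s_*-\bar s)\binom{u_*}{v_*}-\binom{Zv_*}{Z^\top u_*},
\]
and the right side has length at most $2\sqrt2\|Z\|$. The symmetric matrix on the left has kernel spanned by $(\bar X\bar v/\bar s,\bar v)$, and its other eigenvalues have modulus at least $\min(\bar s,\Delta)$. So $v_*$ is within $2\sqrt2\|Z\|/\min(\bar s,\Delta)$ of the line $\R\bar v$. Since $\|v_*-\bar v\|$ is at most $\sqrt2$ times the distance to this line, \eqref{eq:resid} follows. In particular $\|v_*-\bar v\|^2=O_P(\eps{spk}+\eps{gap})$.

\emph{Part (i).} Diagonalizing $\bar X^\top\bar X$ in the basis $b,e$ shows that the angle $\theta\in[0,\pi/4]$ between $b$ and $\bar v$ has $\tan2\theta=2\eps{mix}$. Hence $\theta\le\eps{mix}$, and $1-\langle b,v_*\rangle=\frac12\|b-v_*\|^2\le\eps{mix}^2+\|v_*-\bar v\|^2$.

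\emph{Part (ii).} The bracket in $\mathcal E$ equals $x_i-\mu_i^{\mathrm{eff}}-\omega_i$. So $|x_i-\omega_i|\le\eps{con}+\lambda$ outside a fraction $\mathcal E/\lambda^2$ of $\mathcal I_0$, which gives \eqref{eq:G} because $\Phi'\le1/\sqrt{2\pi}$. The $\omega_i$ are independent copies of $\sum_r\bar v_rW_{1r}$, so \eqref{eq:Fomega} is the sum of the Berry--Esseen and Dvoretzky--Kiefer--Wolfowitz bounds. Finally,
\[
\mathcal E\le\frac{2\|Z\|^2\|v_*-\bar v\|^2}{n_0d}+\frac2{n_0}\sum_{i\in\mathcal I_0}\eta_i^2\omega_i^2,
\]
and the last term has mean $2\eps{het}^2$. This gives \eqref{eq:calE}. Take $\lambda=\mathcal E^{1/3}$ for the rest.

\emph{Part (iii).} Since $\|x-\mu^{\mathrm{eff}}\|\le\|Z\|/\sqrt d$, the fraction in question is at most $\eps{sig}(c+c')+\|Z\|^2/(Ndc'^2)$ for every $c'>0$. Now $\|Z\|^2/(Nd)=O_P(1)$, and $c'$ is arbitrary.
\end{proof}

\subsection{The limiting objective and the uniqueness of its minimizer}\label{sec:limit}
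In this section $\pi_0\in[0.1,0.99]$. We separate the first bin from the other bins, study each part, and then compare them.

\subsubsection{Splitting the objective}
Let $B=1-\beta_1$ be the null mass outside the first bin, and let $q=1-E=B+m_1$ be the null mass that is not selected. Put $\tilde B=B/(1-\alpha)$ and $E_0=1-\tilde B=(\beta_1-\alpha)/(1-\alpha)$. Completing the square in $m_1$ gives
\begin{equation}\label{eq:split}
V:=\Bigl(\frac{KL}{\pi_0}\Bigr)^2=K\sum_km_k^2-q^2=T+0.0099\,Y^2,
\end{equation}
where $0.0099=\alpha(1-\alpha)$ and
\begin{equation}\label{eq:TY}
T=K\sum_{k\ge2}\Bigl(\beta_k-\frac B{K-1}\Bigr)^2,\qquad
Y=Km_1-\tilde B=K(E_0-E)=\frac{Km_1-q}{1-\alpha}.
\end{equation}
Only $Y$ depends on $\pi_0$ and on the threshold. We have $T>0$ for $\tau\ne1$ and $Y<0$ at $\tau=1$. So $V>0$, and $L'$ has the sign of $V'$.

A dot denotes $\tau\,\mathrm d/\mathrm d\tau=2s\,\mathrm d/\mathrm ds$. The mass $B$ increases with $\tau$, and a subscript $B$ denotes differentiation with respect to it. The function $\psi(t)=2z(t)\phi(z(t))$ satisfies
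\begin{equation}\label{eq:psi}
\psi'=z^2-1,\qquad -2/t<\psi''=-z/\phi(z)<0\qquad(0<t<1).
\end{equation}
Moreover $\dot B=\psi(\beta_1)=\sqrt{2As/\pi}\,e^{-As/2}$ and $\ddot B=(1-As)\dot B$. For any function $g$ of $\tau$, therefore,
\begin{equation}\label{eq:BB}
g_B=\dot g/\dot B,\qquad g_{BB}=\left[\ddot g-(1-As)\dot g\right]/\dot B^2 .
\end{equation}

\subsubsection{The first bin}
Put $w=z(t^*)$ and $u=\tau w=z(E)$. Equation \eqref{eq:tstar} says $t^*=\alpha(1-\pi_0q)$. Hence $t^*\ge\alpha E$ and $10^{-4}\le t^*<\alpha$, so $z_1<w<3.9$. The negative slope at the zero of \eqref{eq:tstar} means that
\[
\kappa:=\alpha\pi_0f_\tau(t^*)=\alpha\pi_0\,\psi(E)/\psi(t^*)<1 .
\]
We have $\dot q=\psi(E)\dot u/u$, $\ \alpha\pi_0\dot q=\psi(t^*)\dot w/w$ and $\dot u/u-\dot w/w=1$. Thus $1/\dot q=1/\psi(E)-\alpha\pi_0/\psi(t^*)$. This identity and its derivative give
\begin{equation}\label{eq:qdot}
\dot q=\frac{\psi(E)}{1-\kappa},\qquad \frac{\ddot q}{\dot q}=\frac{1-u^2+\kappa^2(w^2-1)}{(1-\kappa)^2}.
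\end{equation}
By \eqref{eq:TY} and \eqref{eq:BB},
\begin{equation}\label{eq:YB}
Y_B=K\Bigl(\frac{\dot q}{\dot B}-\frac1{1-\alpha}\Bigr),\qquad
Y_{BB}=\frac{K\dot q}{\dot B^2}\Bigl(\frac{\ddot q}{\dot q}-1+As\Bigr).
\end{equation}

\begin{lemma}[concavity]\label{lem:concave}
For all $\tau>0$, $\kappa\le m_1/(E\log(1/E))$. For $\tau\ge1/z_1$, and in particular for $\tau\ge\tau_1$, $Y$ is a concave function of $B$.
\end{lemma}
\begin{proof}
Let $\ell=\log(\alpha/t^*)=\int_{z_1}^wH$ and $\ell_1=\log(1/E)=\int_0^uH$, so that $0<\ell\le\ell_1$. By the convexity of the exponential,
\begin{equation}\label{eq:kappa}
\kappa=\tau\,\frac{\alpha\pi_0E}{t^*}\,\frac{H(u)}{H(w)}=\tau\,\frac{e^{\ell}-1}{e^{\ell_1}-1}\,\frac{H(u)}{H(w)}\le\tau\,\frac{\ell}{\ell_1}\,\frac{H(u)}{H(w)} .
\end{equation}
Now $\tau\ell\le(u-\tau z_1)H(w)$ and $m_1=2\int_{\tau z_1}^u\phi\ge(u-\tau z_1)EH(u)$. The first claim follows.

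Let $\tau z_1\ge1$, so that $u>1$. Then \eqref{eq:hazard} gives
\[
H(u)^2\le2.03\,\ell_1,\qquad 2\ell\le1.151\,(w^2-A),\qquad w^2-1\le0.851\,H(w)^2 .
\]
The first holds at $u=1$, where it reads $2.326\le2.330$, and persists because $H'<1$. The second follows from $H(x)<(1+1/A)x$ for $x\ge z_1$. The third follows from $H(w)^2>w^2+3/2$ and $w<3.9$. Square \eqref{eq:kappa} and use $(\ell/\ell_1)^2\le\ell/\ell_1$. Since $2.03\cdot1.151\cdot0.851<2$, we get
\[
\kappa^2(w^2-1)\le s(w^2-A)=u^2-As .
\]
Hence $\ddot q/\dot q\le(1-As)/(1-\kappa)^2\le1-As$, and $Y_{BB}\le0$ by \eqref{eq:YB}.
\end{proof}

\begin{proposition}[bounds for the first bin]\label{prop:Y}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item On $(0,\tau_1]$, $Y\dot Y\ge-5.4\,s$.
\item At every point of $[\tau_1,\tau_2]$ where $|YY_B|\le42$, we have $Y_B^2+YY_{BB}\le221$.
\item At $\tau_2$, $Y<8.65$ and $Y_B<4.1$.
\item At $\tau_3$, $0.0198\,YY_B<0.3841$ if $Y\le0$. At $\tau_4$, $0.0198\,Y\dot Y>0.00105$.
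\end{enumerate}
\end{proposition}
\begin{proof}
\emph{(a)} At $t=2\Phi(-1.26/\tau)<0.00201$ we have $\alpha F_\tau(t)>0.00207$. So the left side of \eqref{eq:tstar} is positive there, and $u<1.26$. By \eqref{eq:psi} and \eqref{eq:qdot},
\[
\dot m_1=\dot q-\dot B=\int_E^{\beta_1}(1-z(t)^2)\,\mathrm dt+\kappa\dot q .
\]
As $z(t)^2$ is convex, the integral lies between $m_1(1-(As+u^2)/2)>-0.35\,m_1$ and $m_1$. As $f_\tau$ decreases, $\kappa q=(\alpha-t^*)f_\tau(t^*)\ge m_1$. The ratio $\psi(E)/q=1/\int_0^1e^{u^2(1-y^2)/2}\mathrm dy$ decreases in $u$, so it lies in $(0.57,1)$. Therefore $\dot m_1\ge m_1/5$. Note also that $0<\dot B\le B$.

If $Y\ge0$, then $\dot Y\ge Km_1/5-\tilde B$, so $Y\dot Y\ge Y(Y-4\tilde B)/5\ge-\frac45\tilde B^2$.

If $Y<0$, then $m_1<\alpha q$ and $E>\beta_1-\alpha>0.28$. Lemma~\ref{lem:concave} and $\log(1/E)\ge q$ give $\kappa\le m_1/(Eq)<0.036$. Thus $\kappa\dot q\le m_1/(E(1-\kappa))<4m_1$ and $\dot Y\le5Km_1$. So $Y\dot Y\ge5Y(Y+\tilde B)\ge-\frac54\tilde B^2$.

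In both cases the claim follows from $\tilde B^2\le2As/(0.99^2\pi)<4.31\,s$.

\emph{(b)} On this interval $0.1991<\beta_1<0.3$, $\dot B>0.449$ and $\tilde B<0.81$. Also $\psi(E)\le\dot B$, because $As>1$. Suppose that $|Y_B|>14$. Then $|Y|<3$, so $m_1<0.0381$, $E>0.161$ and $u^2<2$. Lemma~\ref{lem:concave} gives $\kappa<0.13$. By \eqref{eq:psi} and \eqref{eq:qdot},
\[
0.91<1-m_1/\dot B\le\dot q/\dot B\le1/(1-\kappa)<1.15 .
\]
This forces $|Y_B|<14$, a contradiction. So $Y_B^2\le196$.

If $Y\ge0$, then $YY_{BB}\le0$. If $Y<0$, then $|Y|<0.81$, $m_1<0.0081$, $E>0.191$ and $\kappa<0.026$. By \eqref{eq:psi}, $u^2-As\le2m_1/E<0.085$. Hence
\[
\frac{\ddot q}{\dot q}-1+As\ge-(u^2-As)-(u^2-1)\left[(1-\kappa)^{-2}-1\right]>-0.085-0.74\cdot0.055>-0.13 .
\]
With $\dot q/\dot B<1.03$ this gives $Y_{BB}>-30$, so $YY_{BB}<25$.

\emph{(c)} Fix $\tau=\tau_2$ and let $\pi_0$ run over $[0,0.99]$. Then $w$ increases from $z_1$, and $Y$ increases with it. At $\pi_0=0$, $\dot q/\dot B=1$. At $\pi_0=0.99$, the left side of \eqref{eq:tstar} is about $-6\times10^{-7}$ for $z(t)=3.254$ and $2\times10^{-6}$ for $z(t)=3.255$. So $w$ lies between these values, which gives $E>0.1046$, $\psi(E)<0.34727$ and $\kappa<0.2645$. Hence $Y<8.65$ and $\dot q/\dot B<1.051$ at this endpoint.

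It remains to bound $\dot q$ at an interior stationary point. Write $\mathrm D=w\,\mathrm d/\mathrm dw$, $\psi=\psi(E)$ and $\gamma=\psi/q\ge\psi$. Then $\mathrm D\psi=(1-u^2)\psi$, and $\kappa=\gamma(\alpha-t^*)/\psi(t^*)$ gives $\mathrm D\kappa=\gamma(1-\kappa)+\kappa(w^2-u^2)$. So $\mathrm D\dot q=0$ means $(1-\kappa)(w^2-1-\gamma)=w^2-u^2$, and then
\[
(1-s)\dot q=\psi-\psi(1+\gamma)/w^2\le\chi:=\psi-\psi(1+\psi)/w^2 .
\]
For all $w\ge z_1$,
\[
\mathrm D\chi/\psi=1-u^2+s(1+2\psi)+w^{-2}\le1-As+s(1+2\dot B)+1/A<0 .
\]
Thus $\chi$ is largest at $w=z_1$, and $\dot q/\dot B\le[1-(1+\dot B)/A]/(1-s)<1.041$ at any stationary point. So $\dot q/\dot B<1.051$ for all $\pi_0$, and $Y_B<4.1$.

\emph{(d)} We have $0.0198\,Y\dot Y=198\,g_\rho(E)$, where $\rho=1/(1-\kappa)$ and
\[
g_\rho(y)=(y-E_0)\bigl(\dot B/0.99-\rho\,\psi(y)\bigr).
\]
For $y\ge E_0$ this is non-increasing in $\rho$. At $\tau_3$ and $\tau_4$, for fixed $\rho\ge1$ and $0<y\le\beta_1$, \eqref{eq:psi} gives
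\[
g_\rho''=-\rho\left[2\psi'+(y-E_0)\psi''\right]\le4-2As<-8.9 .
\]

At $\tau_3$, $f_\tau(t^*)\ge f_\tau(\alpha)>1$, so $\kappa>0.001$ and $\rho>1.001$. The condition $Y\le0$ means $E\ge E_0=0.00083993$. At $y=2\Phi(-2.77)=0.00560563$ we have $\psi=0.0476728$, $g_{1.001}<1.5345\times10^{-4}$ and $|g_{1.001}'|<4\times10^{-4}$. By Taylor's formula,
\[
g_\rho(E)\le g_{1.001}(E)<1.5345\times10^{-4}+(4\times10^{-4})^2/17.8<1.5346\times10^{-4}.
\]
Multiplying by $198/\dot B$ gives the first claim.

At $\tau_4$, $f_\tau(t^*)<e^{3.9^2(1-s)/2}<1.006$, so $\rho<1/0.99$. Also $E_0<2.79\times10^{-5}$ and $E\ge t^*\ge10^{-4}$. Since $f_\tau>1$ on $(0,\alpha]$, we have $m_1\ge\alpha-t^*=\alpha\pi_0q>0.00098$, so $E<0.0091$. By concavity it suffices to check
\[
198\,g_{1/0.99}(y)=200\,(y-E_0)(\dot B-\psi(y))>0.00105
\]
at $y=10^{-4}$ and $y=0.0091$. There $z(y)<3.9$ and $z(y)<2.62$, respectively. With $\psi(y)<y(z(y)^2+1)$ from \eqref{eq:hazard}, the two values exceed $0.001052$ and $0.005$.
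\end{proof}

\subsubsection{The other bins}
In $L^2[\alpha,1]$, let $\Pi$ be averaging over each bin and let $\Pi_0$ be averaging over the whole interval. Then
\[
T=\|(\Pi-\Pi_0)f_\tau\|^2=T_{\mathrm c}-R,\qquad T_{\mathrm c}=\|(1-\Pi_0)f_\tau\|^2,\qquad R=\|(1-\Pi)f_\tau\|^2=\sum_{k\ge2}R_k,
\]
where $R_k$ is the contribution of bin $k$. Put $p(s)=s(1-s)^2$.

\begin{lemma}[Laplace representation]\label{lem:laplace}
There is a finite positive measure $\nu$ on $[0,A]$, independent of $s$, such that
\[
T=p(s)\Lambda(s),\qquad \Lambda(s)=\int e^{-sx}\,\mathrm d\nu(x).
\]
Each $R_k$ has the same form, with a measure on $[z_k^2,z_{k-1}^2]$. For $s\le1$ and $j\ge1$,
\begin{equation}\label{eq:wirt}
\sum_{k>j}R_k\le p(s)\,\frac{\alpha^2}{\pi^2}\sqrt{\frac\pi2}\;\frac{z_j\,e^{(3/2-s)z_j^2}}{3-2s}.
\end{equation}
\end{lemma}
\begin{proof}
Let $g_y$ be the indicator of $\{t\in[\alpha,1]:z(t)>y\}$, a non-increasing function. Then
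\[
f_\tau=\tau+\tau(1-s)\int_0^{z_1}y\,e^{(1-s)y^2/2}g_y\,\mathrm dy .
\]
The projection $\Pi-\Pi_0$ annihilates constants, so
\[
T=p(s)\int_0^{z_1}\!\!\int_0^{z_1}yy'\,e^{(1-s)(y^2+y'^2)/2}\,\langle(\Pi-\Pi_0)g_y,g_{y'}\rangle\,\mathrm dy\,\mathrm dy' .
\]
The inner product is a positive multiple of the covariance of $\Pi g_y$ and $\Pi g_{y'}$, so it is non-negative by Chebyshev's inequality. Setting $x=(y^2+y'^2)/2$ gives $\nu$. For $R_k$ use the covariance of $g_y$ and $g_{y'}$ on bin $k$, which vanishes unless $y,y'\in[z_k,z_{k-1}]$. For \eqref{eq:wirt}, apply Wirtinger's inequality on each bin and use $y^2\le z_jy$ in
\[
\int_{j\alpha}^1f_\tau'(t)^2\,\mathrm dt=p(s)\sqrt{\frac\pi2}\int_0^{z_j}y^2e^{(3/2-s)y^2}\,\mathrm dy .\qedhere
\]
\end{proof}

Let $\bar x=-\Lambda'/\Lambda\in[0,A]$. This is the mean of $x$ under the weight $e^{-sx}\mathrm d\nu$, and it is non-increasing in $s$. With $J=(1-3s)/(1-s)$,
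\begin{equation}\label{eq:Tdot}
\dot T=2T(J-s\bar x)=-2s(1-s)\left[3s-1+s(1-s)\bar x\right]\Lambda .
\end{equation}
The same formula holds for each $R_k$ with its own measure. We now evaluate $T$ at three points. No sum over the bins is needed.

\paragraph{Values at $\tau_1$ and $\tau_2$.} Let $c=(\frac12-s)A$ and $I(c)=\int_0^1e^{cy^2}\mathrm dy=\sum_nc^n/(n!(2n+1))$, so that $I'=(e^c-I)/(2c)$. Then
\[
T_{\mathrm c}=\sqrt{2A/\pi}\,sI-B\tilde B,\qquad \dot T_{\mathrm c}=2\sqrt{2A/\pi}\,s(I-AsI')-2\dot B\tilde B .
\]
These formulas and \eqref{eq:wirt} with $j=1$ give the following values.
\begin{center}
\begin{tabular}{cccrcc}
\toprule
 & $I$ & $T_{\mathrm c}$ & $\dot T_{\mathrm c}$ & $J$ & $R$\\
\midrule
$\tau_1$ & 2.65531 & 0.40339 & $0.01940$ & 0.60105 & $<0.0099$\\
$\tau_2$ & 1.99387 & 0.37044 & $-0.36119$ & 0.33865 & $<0.00741$\\
\bottomrule
\end{tabular}
\end{center}
By \eqref{eq:Tdot}, $2R(J-As)\le\dot R\le2RJ$. At $\tau_1$ we have $sz_5^2>0.63>J$, so $\dot R_k\le0$ for $k\le5$, and \eqref{eq:wirt} with $j=5$ gives $\dot R<0.00023$. Therefore
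\begin{equation}\label{eq:T12}
0.0191<\dot T(\tau_1)<0.03,\qquad -0.3663<\dot T(\tau_2)<-0.3417 .
\end{equation}
The table also gives $e^{As_1}\Lambda(s_1)>10.2$ and, through \eqref{eq:Tdot}, $\bar x(s_2)>3.2>0.48A$. Since $e^{As}\Lambda$ is non-decreasing and $\bar x$ is non-increasing,
\begin{equation}\label{eq:mid}
e^{As}\Lambda(s)>10.2,\qquad \bar x(s)>0.48A\qquad(s_1\le s\le s_2).
\end{equation}

\paragraph{Values at $\tau=1$.} Integration by parts gives the moments $M_n=\int_\alpha^1z(t)^n\mathrm dt$ as $M_2=0.915508$, $M_4=2.252281$ and $M_6=7.982142$. Expanding $e^{(1-s)z^2/2}$ in powers of $1-s$, we find at $s=1$
\[
\frac{T_{\mathrm c}}p=\frac14\Bigl(M_4-\frac{M_2^2}{0.99}\Bigr)=0.351415,\qquad
-\frac{\mathrm d}{\mathrm ds}\frac{T_{\mathrm c}}p=\frac18\Bigl(M_6-\frac{M_2M_4}{0.99}\Bigr)=0.73742 .
\]
By Lemma~\ref{lem:laplace}, the corresponding quantities for $R$ lie in $[0,0.00091]$ and $[0,0.00091A]$. Hence
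\begin{equation}\label{eq:T1}
0.3505<\Lambda(1)<0.35142,\qquad \bar x(1)>2.08 .
\end{equation}

\begin{proposition}[bounds for the other bins]\label{prop:T}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item On $(0,\tau_1]$, $\dot T\ge0.114\,s$.
\item On $[\tau_1,\tau_2]$, $|T_B|<0.82$ and $T_{BB}<-4.6$. On $[\tau_3,1]$, $T_{BB}>0$.
\item $-T_B$ exceeds $0.76$ for $s_2\le s\le0.6$, exceeds $5(1-s)$ for $0.6\le s<1$, and exceeds $0.3843$ for $s_2\le s\le s_3$.
\item $\dot T(\tau_4)>-0.00105$, and $\dot T\ge0$ for $\tau\ge1$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{(a)} For $s\le1/6$ we have $p''<0$ and $Ap\le2p'$. So $p''-2xp'+x^2p<0$ on $[0,A]$, and $T$ is concave in $s$. Thus $\dot T/s$ decreases, and it is at least $0.0191/s_1>0.114$ up to $s_1$.

\emph{(b)} By \eqref{eq:BB} and Lemma~\ref{lem:laplace},
\[
T_{BB}=\frac\pi A\,e^{As}\int Q\,e^{-sx}\,\mathrm d\nu,\qquad Q=(1+As)(p'-xp)+2s(p''-2xp'+x^2p).
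\]
For $0.97\le s\le1$ we have $-0.06\le p'\le0$, $Ap<0.006$ and $p''>1.8$. So $Q>0$, which proves the claim on $[\tau_3,1]$.

In general $Q$ is convex in $x$, with values at $x=0$ and $x=A$
\begin{align*}
Q_0&=1+(A-12)s+(15-4A)s^2+3As^3,\\
Q_A&=1-(12+4A)s+(15+14A+A^2)s^2-(10A+2A^2)s^3+A^2s^4 .
\end{align*}
On $[s_1,0.34]$ these polynomials satisfy $Q_0'<0$, $Q_0''>-4$ and $Q_A''>49$. Moreover
\[
Q_0(s_1)<-0.119,\quad Q_0(s_2)<-0.74,\quad Q_A(s_1)<-1.88,\quad Q_A(s_2)<-1.39,\quad Q_A(0.34)<-0.02 .
\]
So both are negative throughout, and
\begin{equation}\label{eq:Tconc}
T_{BB}<0\qquad(s_1\le s\le0.34).
\end{equation}
With \eqref{eq:T12} this gives $|T_B|<0.82$ on $[\tau_1,\tau_2]$. On that interval the weighted mean of $Q$ is at most $(1-r)Q_0+rQ_A$, where $r=\bar x/A\in[0.48,1]$. This expression is affine in $r$ and convex in $s$. Its maximum over $[s_1,s_2]\times[0.48,1]$ is therefore at a corner, and is below $-0.96$. By \eqref{eq:mid}, $T_{BB}<-0.96\cdot10.2\,\pi/A<-4.6$.

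\emph{(c)} For $s_2\le s\le0.34$, \eqref{eq:Tconc} and \eqref{eq:T12} give $-T_B\ge-T_B(\tau_2)>0.76$. For $0.34\le s<1$, \eqref{eq:T1} gives $\bar x>2.08$ and hence $\Lambda>0.3505\,e^{2.08(1-s)}$. By \eqref{eq:Tdot},
\[
-T_B>U(s):=0.3505\sqrt{2\pi s/A}\,(1-s)\left[3s-1+2.08\,s(1-s)\right]e^{2.08(1-s)+As/2}.
\]
Each factor of $U$ is log-concave, so its minimum on an interval is at an endpoint. Each factor other than $1-s$ is non-decreasing, so $U/(1-s)$ increases. The three claims follow from $U(0.34)=0.779$, $U(0.6)=2.31$ and $U(s_3)=0.38443$.

\emph{(d)} At $\tau_4$, insert $\bar x\le A$ and $\Lambda<0.35142\,e^{A(1-s)}$ in \eqref{eq:Tdot} to get $-\dot T<0.001047$. For $\tau\ge1$, $\beta_k$ is non-decreasing in $k$. So is $\dot\beta_k/\beta_k$, which is a weighted mean of $1-sz(t)^2$ over bin $k$. Chebyshev's inequality with weights $\beta_k/B$, followed by Cauchy--Schwarz, gives
\[
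\sum_{k\ge2}\beta_k\dot\beta_k\ge\frac{\dot B}B\sum_{k\ge2}\beta_k^2\ge\frac{B\dot B}{K-1}.
\]
This is the inequality $\dot T\ge0$.
\end{proof}

\subsubsection{Proof of uniqueness}
\begin{theorem}[{\cite[Theorem~11]{TT2026}}, for all $\tau>0$]\label{thm:shape}
For $K=100$, $\alpha=0.01$ and every $\pi_0\in[0.1,0.99]$, there are
\[
\tau_{\max}\in(0.4078,\,0.4985),\qquad \tau^*\in(0.98923,\,0.99963)
\]
such that $L'>0$ on $(0,\tau_{\max})$, $L'<0$ on $(\tau_{\max},\tau^*)$ and $L'>0$ on $(\tau^*,\infty)$. Thus $L$ has exactly two critical points, and $\tau^*$ is its only minimizer on $[\tau_{\max},\infty)$.
\end{theorem}
\begin{proof}
By \eqref{eq:split},
\[
V_B=T_B+0.0198\,YY_B,\qquad V_{BB}=T_{BB}+0.0198\,(Y_B^2+YY_{BB}).
\]

\emph{Step 1: $V'>0$ on $(0,\tau_1]$.} Parts (a) of Propositions~\ref{prop:Y} and \ref{prop:T} give $\dot V\ge(0.114-0.107)s$.

\emph{Step 2: $V'<0$ at the points of $[\tau_2,1)$ where $Y>0$.} By concavity and Proposition~\ref{prop:Y}(c), $Y_B<4.1$ for all $\tau\ge\tau_2$. At $s=0.6$ we have $\beta_1=0.04602$. So for $s\le0.6$, $Y<8.65+4.1\cdot0.155<9.3$ and $0.0198\,YY_B<0.76$. For $s\ge0.6$, the convexity of $\beta_1$ in $s$ gives $Y<KE_0\le9.2(1-s)$, so $0.0198\,YY_B<1-s$. In both cases Proposition~\ref{prop:T}(c) gives $V_B<0$.

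\emph{Step 3: $V'<0$ at the points of $[\tau_2,\tau_3]$ where $Y\le0$.} If $Y_B\ge0$, then $V_B\le T_B<0$. If $Y_B<0$, then by concavity neither $Y$ nor $Y_B$ can increase to the right of the point. So $YY_B$ is at most its value at $\tau_3$, where $Y\le0$. Propositions~\ref{prop:Y}(d) and \ref{prop:T}(c) give $V_B<-0.3843+0.3841<0$.

\emph{Step 4: the peak.} By Steps 1--3, $V'$ changes sign in $(\tau_1,\tau_2)$. At any critical point there, $|YY_B|=|T_B|/0.0198<42$. Parts (b) of the two propositions then give $V_{BB}<-4.6+0.0198\cdot221<0$. Every critical point in this interval is thus a strict local maximum, so there is only one.

\emph{Step 5: the valley.} Parts (d) give $V'(\tau_4)>0$, so $V'$ changes sign in $(\tau_3,\tau_4)$. By Step 2, any critical point in $[\tau_3,1)$ has $Y\le0$. Concavity then gives $YY_{BB}\ge0$, so $V_{BB}\ge T_{BB}>0$. Every critical point in $[\tau_3,1)$ is thus a strict local minimum, so there is only one.

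\emph{Step 6: $V'>0$ on $[1,\infty)$.} Here $E_0\le0$, so $Y<0$. Since $w>1$ and $\log\tau\le(s-1)/2$, we have $f_\tau(t^*)\le1$ and $\kappa<\alpha$. Together with $\psi(E)<\psi(\beta_1)$, this gives $\dot q<\dot B/(1-\alpha)$, that is, $Y_B<0$. So $YY_B>0$, while $T_B\ge0$ by Proposition~\ref{prop:T}(d).
\end{proof}

\subsection{Consistency}\label{sec:consist}
The last assertion of \cite[Theorem~11]{TT2026} concerns the estimator itself, and is made precise in their Theorem~12. We include it for completeness.

\begin{corollary}\label{cor:consist}
Let $n_0/N\to\pi_0\in[0.1,0.99]$. Suppose that $\|G-\Phi\|_\infty\to0$ and that the conclusion of Theorem~\ref{thm:main}(iii) holds. Then $L_N(\tau\sigma_0)\to L(\tau)$ uniformly on compact subsets of $(0,\infty)$. For fixed $\tau_U\ge1$, any minimizer $\hat\sigma$ of $L_N$ on $[\tau_{\max}\sigma_0,\tau_U\sigma_0]$ satisfies $\hat\sigma/\sigma_0\to\tau^*\in(0.98923,0.99963)$.
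\end{corollary}
\begin{proof}
By the subsequence criterion we may assume that both hypotheses hold almost surely, the second for all integers $c$. Fix such an outcome and any sequence $\tau^{(N)}\to\tau>0$. At $\sigma=\tau^{(N)}\sigma_0$, the function $\Gamma_N$ converges pointwise on $(0,1]$ to $1-\pi_0+\pi_0F_\tau$. By monotonicity the convergence is locally uniform. The left side of \eqref{eq:tstar} is positive before $t^*$ and negative after it, so $\hat t\to t^*$. Since $\hat t\le\alpha$,
\[
h_1/N=\Gamma_N(\alpha)-\Gamma_N(\hat t),\qquad h_k/N=\Gamma_N(k\alpha)-\Gamma_N((k-1)\alpha)\quad(k\ge2),
\]
and these tend to $\pi_0m_k$. Hence $L_N(\tau^{(N)}\sigma_0)\to L(\tau)$. As the sequence was arbitrary and $L$ is continuous, the convergence is locally uniform. Every limit point of $\hat\sigma/\sigma_0$ then minimizes $L$ on $[\tau_{\max},\tau_U]$, and so equals $\tau^*$ by Theorem~\ref{thm:shape}.
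\end{proof}

\section{Discussion}
The objective is hard to analyse directly because it combines a sum over $100$ bins with an implicitly defined threshold that depends on two parameters. Identity \eqref{eq:split} puts these two features into separate terms. The sum becomes a Laplace transform, whose curvature can be read from a quadratic in $x$. The threshold enters only through $Y$, and the concavity of $Y$ carries information from $\tau_2$ and $\tau_3$ across the whole descent from the peak to the valley. These two observations replace the subdivision of the parameter plane, the interval library and the automatic differentiation used in \cite{TT2026}.

For Theorem~\ref{thm:main} the gain is smaller, since the original proof is already short and the error terms of part (ii) are prescribed by the statement. The new proof shows that separation does not depend on any spectral gap, on normality or on equal noise variances.

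The argument has limits. Its constants are fitted to $K=100$, $\alpha=0.01$ and $\pi_0\in[0.1,0.99]$. The narrowest comparison, $0.3841<0.3843$ in Step~3, needs about five significant digits, because the prescribed endpoint $0.98923$ is close to the smallest value of $\tau^*$. We do not reproduce the finer enclosures for individual values of $\pi_0$ in the appendix of \cite{TT2026}, which are not part of the theorem.

\section{Conclusions}
Both theorems behind the standard-deviation optimization of TD-based UFE follow from classical inequalities and calculator arithmetic. The limiting objective has one peak and one valley on the whole half-line, and the valley underestimates the background standard deviation by less than $1.1\%$.

\section*{List of abbreviations}
BH: Benjamini--Hochberg; SD: standard deviation; TD-based UFE: tensor-decomposition-based unsupervised feature extraction.

\section*{Declarations}
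\subsection*{Availability of data and materials}
The proofs use no data, code or supplementary files.

\end{document}
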